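\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{conjecture}{Conjecture}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\rem}[1]{\medskip\noindent{\bf Remark #1}\,\,}
\newcommand{\pf}[1]{\medskip\noindent{\bf #1}\,}
\newcommand{\step}[1]{\medskip\noindent{\it #1}\,}

\begin{document}
\title{\bf Gaussian phaseless compressive sensing with a support estimate: a weighted $\ell_1$ objective without spurious minima and a conditional square-root law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent
{\bf Abstract}: We ask how much a support estimate helps polynomial-time recovery of a sparse signal in $\R^N$ or $\mathbb{C}^N$ from phaseless Gaussian measurements. Suppose that the estimate has $n$ indices, misses at most $s$ nonzero entries and carries a fraction $\beta$ of the energy. We consider a smoothed, penalized form of weighted $\ell_1$ minimization with weight zero on the estimate. Given order $\log(e/\beta)\,[(n+\log N)/\beta^2+s\log N/\beta]$ noiseless measurements, with high probability its only local minimizer is the signal, up to a global phase. The result is stable under small noise and yields a polynomial-time decoder. For fixed $\beta$, one matrix with $O((n+s)\log N)$ rows serves all such signals and estimates. We also prove a converse, which assumes a planted clique conjecture with parts of unequal sizes. It concerns signals with $k=r+s$ nonzero entries of equal magnitude, $r$ of them in the estimate, with a constant noise level and polynomially related parameters. There the polynomial-time threshold is $k^2/(1+r^2/n+s^2/(N-n))$, up to a factor $k^{o(1)}$.

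\noindent
{\bf Keywords}: Phaseless compressive sensing; Partial support information; Spurious local minima; Planted clique; Computational threshold.

\section{Introduction}

Phaseless compressive sensing seeks a $k$-sparse vector $x\in\F^N$, where $\F=\R$ or $\mathbb{C}$, from the magnitudes $y=|Ax|$ of $m\ll N$ linear measurements. For a Gaussian matrix $A$, minimizing the $\ell_1$ norm subject to the data succeeds with $m=O(k\log N)$ \cite{gwx,vx}, but the constraint is not convex. Efficient and stable methods for general sparse signals use order $k^2$ measurements or more, up to logarithms, when $N\geq k^2$ \cite{clm,cm,lv}. Fewer suffice if the signal has dominant entries \cite{wr,xzw}, or if a vector correlated with it is supplied \cite{hv}. Evidence that the quadratic barrier is real comes from low-degree polynomials \cite{av} and, at vanishing signal-to-noise ratio, from a variant of planted clique \cite{bb}.

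Following work on the linear problem \cite{fmsy,vl}, Zhou and Yu \cite{zy} brought in a support estimate $T\subseteq[N]$ through the program
\begin{align}
\min_{z}\ \omega\lVert z_T\rVert_1+\lVert z_{T^c}\rVert_1\quad\text{subject to a bound on }\lVert |Az|-y\rVert_2, \label{wl1}
\end{align}
where $\omega\in[0,1]$. They write $|T|=\rho k$ and let $\alpha$ be the fraction of $T$ that lies in the support. For real signals they gave a sufficient condition for recovery, which improves on the unweighted one when $\alpha>1/2$. Weighted phaseless recovery with complex matrices was considered in \cite{huo}. These results describe global minimizers and do not say how to compute them. The experiments in \cite{zy} solve a different, lifted problem.

In this paper we study what the estimate is worth to an efficient algorithm. Our first result concerns a smoothed and penalized form of (\ref{wl1}) with $\omega=0$. If $|T|=O(k)$ and $T$ carries any fixed fraction of the energy of $x$, then with $O(k\log N)$ real or complex Gaussian measurements this objective has no spurious local minimizer. The statement holds for all such pairs $(x,T)$ at once and tolerates small noise. A descent method started at zero recovers $x$ in polynomial time. For a fixed pair we also track the dependence on the energy fraction as it tends to zero.

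Our second result shows that this dependence is essentially optimal among all polynomial-time algorithms, assuming a planted clique conjecture with unequal parts. Take nonzero entries of equal magnitude, a small constant noise level, polynomially related parameters and $N\geq |T|+k^2$. Then the number of measurements needed is
\begin{align}
\min\Big\{k^2,\ \frac{k}{\alpha^2\rho}\Big\} \label{law}
\end{align}
up to a factor $k^{o(1)}$. So an estimate starts to help an efficient algorithm when the number of its correct indices exceeds the \emph{square root} of its size, far below accuracy $1/2$.

Landscapes without spurious minima are known for dense phase retrieval, where $m$ is at least of order $N$ \cite{chlw,sqw}. For one signal and a constant energy fraction, a spectral estimate on $T$ followed by an anchored method such as \cite{hv} is a natural route to nearly linear sample size. What we add is the global geometry of the weighted objective, its uniformity, the dependence on the quality of the estimate, and the converse.

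Section 2 treats the landscape and the decoder, Section 3 treats the computational threshold, and Section 4 concludes.

As for notation, $\langle x,z\rangle=x^*z$ and $\dist(z,x)=\min\{\lVert z-\phi x\rVert_2:\phi\in\F,\ |\phi|=1\}$. We identify $\F$ with $\R^d$, $d\in\{1,2\}$, and write $u\cdot v=\mathrm{Re}(\bar uv)$. All derivatives are real derivatives. A standard Gaussian in $\F$ has $d$ independent $N(0,1/d)$ coordinates. The matrix $A$ has independent standard Gaussian entries and rows $a_1,\dots,a_m$, and $a$ denotes a generic row. For $v\in\F^m$ we put $\lVert v\rVert_{(m)}=\lVert v\rVert_2/\sqrt m$. The space of vectors supported on $T$ is $\F^T$. Positive constants $c,C$ may change from line to line. Algorithms use real arithmetic, standard matrix factorizations and exact sampling.

\section{Local Minimizers}

We observe
\begin{align}
y=|Ax+\sigma\xi|+e,\qquad \lVert e\rVert_{(m)}\leq\varepsilon, \label{model}
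\end{align}
where $\xi\in\F^m$ is standard Gaussian and independent of $A$, while $e\in\R^m$ is arbitrary. For $u\in\F$ and a real number $y$ let
$$
\psi=\sqrt{|u|^2+y^2+1},\qquad b=\sqrt{2y^2+1},\qquad \ell(u,y)=(\psi-b)^2 .
$$
Thus $\ell(u,y)=0$ exactly when $|u|=|y|$. For $\lambda>0$ and $\eta\geq0$ our objective is
\begin{align}
F(z)=\sqrt{L(z)+\eta^2}+\lambda P(z),\qquad L(z)=\frac1m\sum_{i=1}^m\ell(a_iz,y_i),\qquad P(z)=\lVert z_{T^c}\rVert_1. \label{obj}
\end{align}
The loss is a perturbed amplitude loss of the kind studied in \cite{chlw}. The square root follows \cite{bcw}, and the zero weight follows \cite{vl}. As in \cite{mbm}, we compare derivatives of $L$ with their expectations.

Put $q=b/\psi$. Differentiating in $u$ gives
\begin{align}
\nabla\ell=2(1-q)u,\qquad \nabla^2\ell=2I-2H,\qquad H=q\,(I-uu^{\top}/\psi^2). \label{der}
\end{align}
We have $0<q\leq\sqrt2$ and $0\preceq H\preceq\sqrt2 I$. The first derivatives of $q$ and $u/\psi$ in $(u,y)$ are $O(1/\psi)$. Hence $\psi-b$, $\nabla\ell$ and $H$ are Lipschitz in $(u,y)$ with absolute constants. Also $|\psi-b|\leq\big||u|-|y|\big|$.

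We need two lemmas. The first is the subgaussian case of Mendelson's bound for product processes \cite[Theorem 1.13]{men}, combined with the majorizing measure theorem; see also \cite{gs}.

\begin{lemma}
Let $(X_v)$ and $(X'_v)$ be real processes on one probability space, indexed by a bounded Euclidean set of Gaussian width $w$. Suppose that $\lVert X_v\rVert_{\psi_2}\leq l$ and $\lVert X_v-X_{v'}\rVert_{\psi_2}\leq l\lVert v-v'\rVert_2$, and that the same holds for $X'$ with constant $l'$. Let $u\geq1$ and $\theta=(w+u)/\sqrt m$. With probability at least $1-2e^{-cu^2}$, for all $v$ the average of $m$ independent copies of $X_vX'_v$ is within $Cll'(\theta+\theta^2)$ of its mean.
\end{lemma}

The second describes the expected loss $\varphi(z)=\E\,\ell(az,|ax+\sigma\xi_1|)$. If $z\neq0$ and $\langle x,z\rangle$ is real, put $\tau=\lVert z\rVert_2$ and $\kappa=\langle x,z\rangle/(\tau\lVert x\rVert_2)$. Then $\varphi(z)=\Psi(\tau,\kappa)$, where
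$$
\Psi(\tau,\kappa)=\E\,\ell\Big(\tau\big(\kappa G+\sqrt{1-\kappa^2}\,G'\big),\ \big|\lVert x\rVert_2G+\sigma\xi_1\big|\Big)
$$
and $G,G',\xi_1$ are independent standard Gaussians. This function is even in $\kappa$ and smooth for $|\kappa|<1$.

\begin{lemma}
Let $\frac12\leq\lVert x\rVert_2\leq2$, $0\leq\sigma\leq1$ and $0<\tau_0\leq\tau\leq25$. There are $c,C>0$ and $\kappa_0\in(0,\frac12)$, depending only on $\tau_0$, such that $\Psi_\kappa\leq-c\kappa$ for $0\leq\kappa<1$, and
$$
\Psi_{\kappa\kappa}\leq-c,\qquad |\Psi_\kappa|\leq C\kappa\qquad\text{for }0\leq\kappa\leq\kappa_0 .
$$
Moreover, if $|\kappa|<1$, $\mathrm{Re}\langle z,p\rangle=0$ and $\pi_p:=\langle x,p\rangle/\lVert x\rVert_2$ is real, then
\begin{align}
\tau\varphi'(z)[p]=\Psi_\kappa\pi_p,\qquad
\tau^2\varphi''(z)[p,p]=\Psi_{\kappa\kappa}\pi_p^2+\lVert p\rVert_2^2\big(\varphi'(z)[z]-\kappa\Psi_\kappa\big). \label{sphere}
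\end{align}
\end{lemma}

\pf{Proof.} Let $S^2=\lVert x\rVert_2^2+\sigma^2$. Then $\Psi=\E\,\ell(\tau U,S|V|)$, where $U,V$ are standard Gaussians with real correlation $\kappa'=\kappa\lVert x\rVert_2/S$. As a function of $(|u|^2,y^2)$, the loss has mixed second derivative $-K$, where $K=(2|u|^2+1)/(2q\psi^4)>0$. Gaussian interpolation therefore gives
$$
\Psi_\kappa=-\frac{4\tau^2S\lVert x\rVert_2}{d}\ \E\big[K(\tau|U|,S|V|)\ U\cdot V\big].
$$
Given $|U|$ and $|V|$, the relative phase $\phi$ has density proportional to $\exp(t\,\mathrm{Re}\,\phi)$ with respect to the uniform law on the unimodular scalars, where $t=d\kappa'|U||V|/(1-\kappa'^2)$. The conditional mean of $\mathrm{Re}\,\phi$ vanishes at $t=0$ and has positive derivative in $t$. So it is nonnegative, and it is at least $c\kappa'$ when $|U|,|V|\in[1,2]$. The probability of that event is continuous and positive on $0\leq\kappa'\leq1$, and $K\geq c$ on it. This proves $\Psi_\kappa\leq-c\kappa$.

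By evenness $\Psi_\kappa(\tau,0)=0$, so $\Psi_{\kappa\kappa}(\tau,0)\leq-c$. The next two bounds follow because the second and third derivatives are uniformly bounded for $|\kappa|\leq\frac12$. For (\ref{sphere}) with $p\ne0$, differentiate $\varphi$ once and twice along the circle $z\cos t+\tau p\sin t/\lVert p\rVert_2$. On this circle the norm is $\tau$ and the correlation is $\kappa\cos t+\pi_p\sin t/\lVert p\rVert_2$. \hfill$\Box$

\begin{definition}
Let $2\leq n\leq N$, $s\geq1$ and $0<\beta\leq1$. A pair $(x,T)$ is admissible if
$$
\tfrac12\leq\lVert x\rVert_2\leq2,\qquad |T|=n,\qquad \lVert x_{T^c}\rVert_0\leq s,\qquad \lVert x_T\rVert_2^2\geq\beta\lVert x\rVert_2^2 .
$$
\end{definition}

\begin{definition}
Let $F'(z;p)$ denote the one-sided directional derivative. A point $z$ is $\gamma$-stationary if
\begin{align}
F'(z;p)&\geq-\gamma\lVert p\rVert_2&&\text{for all }p\in\F^N, \label{S1}\\
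L''(z)[v+tz,v+tz]&\geq-\gamma(\lVert v\rVert_2^2+t^2)&&\text{for all }v\in\F^T,\ t\in\R. \label{S2}
\end{align}
\end{definition}

Every local minimizer of $F$ is $0$-stationary. Condition (\ref{S1}) is clear. For (\ref{S2}), write $f=\sqrt{L+\eta^2}$ and note that $P$ is affine near $z$ along $p=v+tz$. If $f(z)>0$, then $f''[p,p]\geq0$, so $L''[p,p]=2ff''[p,p]+2f'[p]^2\geq0$. If $f(z)=0$, then $z$ minimizes $L$.

\begin{theorem}
There are absolute constants $c,C>0$ with the following property. Put $\Lambda=\log(e/\beta)$, let $0\leq\sigma\leq c$, and assume
\begin{align}
m\geq C\Lambda\,\frac{n+\log N}{\beta^2},\qquad C\sqrt{\frac{\Lambda\log N}{m}}\leq\lambda\leq c\sqrt{\frac{\beta}{s}}. \label{cond}
\end{align}
(a) Fix an admissible pair $(x,T)$. With probability at least $1-N^{-10}$, for all $\varepsilon\leq c\beta/\sqrt\Lambda$, all $e$ as in (\ref{model}) and all $\eta\in[0,c]$, every $c\beta$-stationary point $z$ of $F$ satisfies
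\begin{align}
\dist(z,x)\leq C(\sigma+\varepsilon+\eta). \label{err}
\end{align}
If $\sigma=\varepsilon=\eta=0$, the local minimizers of $F$ are exactly the unimodular multiples of $x$.

\noindent
(b) If also $m\geq C\Lambda(n+s)\log N/\beta^2$, then with the same probability the conclusions hold for all admissible pairs simultaneously.
\end{theorem}

\begin{corollary}
On the event of Theorem 1 and for $\eta\in(0,c]$, a descent method started at $z=0$ finds a point satisfying (\ref{err}) in time polynomial in $m$, $N$ and $1/\eta$.
\end{corollary}

\rem{1} A suitable $\lambda$ exists once $m\geq C\Lambda[(n+\log N)/\beta^2+s\log N/\beta]$. For fixed $\beta$ this is $O(n+s\log N)$, the order known for weighted $\ell_1$ minimization from linear measurements \cite{ms}. Nothing is assumed about the accuracy $\alpha$ or the relative sizes of the entries beyond the energy fraction. The bounds on $\lVert x\rVert_2$ fix the scale, which $\lVert y\rVert_{(m)}$ estimates.

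\rem{2} If $\sigma=\varepsilon=\eta=0$, then $F=\lambda P$ on the set $\{z:|Az|=y\}$. So $x$ is also the unique solution of the noiseless program (\ref{wl1}) with $\omega=0$, up to phase. Corollary 1 computes that solution to any inverse-polynomial accuracy, over $\R$ and over $\mathbb{C}$.

\rem{3} The proof shows that $\lVert Ah\rVert_{(m)}\leq2\lVert h\rVert_2+\lVert h_{T^c}\rVert_1/\sqrt s$ for all $h$. A compressible signal $x+h$ with $(x,T)$ admissible is therefore covered by adding this quantity to $\varepsilon$, as long as the sum is at most $c\beta/\sqrt\Lambda$.

\pf{Proof of Theorem 1.} The main point is that the penalty has no kink in the direction $x_T$. Near a point almost orthogonal to $x$, that direction supplies negative curvature of order $\beta$. The sampling error can be much larger than $\beta$, but the excess is a small multiple of the penalty, and stationarity bounds the penalty.

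\step{Step 0: constants and the good event.} Let $\delta>0$ be a small absolute constant, chosen last. The constants $c,C$ inside this proof do not depend on $\delta$. Let $\chi_R$ be the projection of $\F$ onto $\{|u|\leq R\}$. Choose $R\geq1$, at most a $\delta$-dependent multiple of $\sqrt\Lambda$, with $\E|G-\chi_R(G)|^2\leq\delta\beta$. Put $w=\sqrt n$ in case (a) and $w=\sqrt{(n+s)\log N}$ in case (b), and let
$$
\theta(t)=\big(w+(1+t)\sqrt{\log N}\big)/\sqrt m .
$$
Write $\gamma$ for the stationarity level. We choose the constants in the statement, depending on $\delta$, so that for all $t\geq0$
\begin{align}
R\theta(t)\leq\delta(\beta+\lambda t),\qquad \lambda\sqrt s\leq\delta\sqrt\beta,\qquad R\varepsilon,\ \gamma\leq\delta\beta,\qquad \sigma,\ \eta\leq\delta. \label{small}
\end{align}

Consider the triples $(x,z,p)$ for which $(x,T)$ is one of the pairs under consideration, $\lVert z\rVert_2,\lVert p\rVert_2\leq25$ and $P(z)+P(p)\leq t$. They form a set of Gaussian width at most $C(w+t\sqrt{\log N})$. Let $f_1,f_2:\F^4\to\F$ have Lipschitz constants and values at zero bounded by $l_1,l_2$. Apply Lemma 1 coordinatewise with $u=C\sqrt{\log N}$, for the $O(\log N)$ dyadic values of $t$ between $1$ and $100\sqrt N$. For all triples we obtain
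\begin{align}
\Big|\frac1m\sum_i(f_1\cdot f_2)(a_ix,a_iz,a_ip,\xi_i)-\E(f_1\cdot f_2)\Big|\leq Cl_1l_2(\theta+\theta^2),\quad \theta=\theta(P(z)+P(p)). \label{conc}
\end{align}
Only a bounded number of pairs $f_1,f_2$ occur below, so (\ref{conc}) holds for all of them with probability at least $1-N^{-10}$. We work on this event. In particular $\lVert Ax\rVert_{(m)}\leq3$, $\lVert\xi\rVert_{(m)}\leq2$ and $\lVert y\rVert_{(m)}\leq4$. The vector with entries $b_i=(2y_i^2+1)^{1/2}$ has $\lVert b\rVert_{(m)}\leq6$. For every unit vector $p$,
\begin{align}
\big|\lVert Ap\rVert_{(m)}^2-1\big|\leq C(\theta+\theta^2),\qquad \lVert Ap\rVert_{(m)}\leq1+C\theta,\qquad \theta=\theta(P(p)). \label{iso}
\end{align}

Let $z$ be $\gamma$-stationary. Stationarity is invariant under a global phase, so we may assume $\langle x,z\rangle\geq0$. Put $h=z-x$. Then $\lVert h\rVert_2=\dist(z,x)$ and $\langle x,h\rangle$ is real. Assume $h\neq0$, and write $\hat h=h/\lVert h\rVert_2$ and $f=f(z)$.

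\step{Step 1: a priori bounds.} Since $x_{T^c}$ is $s$-sparse,
$$
P(x)-P(z)\leq\min\big\{\sqrt s\lVert h\rVert_2,\ 2\sqrt s\lVert h\rVert_2-P(h)\big\}.
$$
As $\psi$ is $1$-Lipschitz in $u$ and $P$ is convex, $F'(z;-h)\leq\lVert Ah\rVert_{(m)}+\lambda(P(x)-P(z))$. Now (\ref{S1}), (\ref{small}) and (\ref{iso}) give $\lambda P(\hat h)\leq1+C\delta(1+\lambda P(\hat h))$. Hence
\begin{align}
\lambda P(\hat h)\leq2,\qquad \theta(P(\hat h))\leq3\delta,\qquad \tfrac12\leq\lVert A\hat h\rVert_{(m)}\leq2. \label{cone}
\end{align}
If $f>0$, condition (\ref{S1}) in the direction $-h$ also gives
\begin{align}
L'(z)[h]\leq2f(\lambda\sqrt s+\gamma)\lVert h\rVert_2\leq4\delta f\lVert h\rVert_2. \label{toward}
\end{align}
This holds for $f=0$ too, because then $L'(z)=0$.

Let $U=\lVert Az\rVert_{(m)}$. Then $f\leq U+5$, and $\lVert z\rVert_2\leq2U+8$ by (\ref{cone}). Since $q|u|\leq b$, we have $L'(z)[z]\geq2U(U-6)$. If $f>0$, condition (\ref{S1}) in the direction $-z$ yields $U(U-6)\leq\gamma(U+5)(2U+8)$, so $U\leq7$. If $f=0$, then $U=\lVert y\rVert_{(m)}\leq4$. In both cases
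\begin{align}
\lVert z\rVert_2\leq22,\qquad f\leq12,\qquad \lambda P(z)\leq\lambda P(x)+2\lVert h\rVert_2\leq C. \label{apriori}
\end{align}

\step{Step 2: points near the signal.} We prove (\ref{err}) when $\lVert h\rVert_2\leq\delta_0$, for an absolute constant $\delta_0$ chosen before $\delta$. Put $g=ax$ and $v=a\hat h$. At $(u,y)=(g,|g|)$ the gradient of $\ell$ is zero and its Hessian is $2gg^{\top}/(2|g|^2+1)$. The Hessian is bounded and Lipschitz. So for every $R_0\geq1$,
\begin{align*}
\frac{\nabla\ell(az,|g|)\cdot ah}{\lVert h\rVert_2^2}
&\geq\frac{2(g\cdot v)^2}{2|g|^2+1}-C\min\{\lVert h\rVert_2|v|,1\}|v|^2\\
&\geq\frac{2(g\cdot\chi_{R_0}(v))^2}{2|g|^2+1}-C|v-\chi_{R_0}(v)|^2-CR_0\delta_0|v|^2 .
\end{align*}
The second line follows by separating the cases $|v|\leq2R_0$ and $|v|>2R_0$. The number $t=\langle x,\hat h\rangle/\lVert x\rVert_2$ is real, so
$$
\E[(g\cdot v)^2\mid g]=t^2|g|^4/\lVert x\rVert_2^2+(1-t^2)|g|^2/d .
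$$
We may therefore fix $R_0$ large and then $\delta_0$ small so that the last lower bound has mean at least $c$. Each of its three terms is a product of Lipschitz functions. By (\ref{conc}) and (\ref{cone}), its sample mean is at least $c-C\delta$. Replacing $|a_ix|$ by $y_i$ costs at most $C(\sigma+\varepsilon)\lVert Ah\rVert_{(m)}$. Thus
$$
L'(z)[h]\geq c\lVert h\rVert_2^2-C(\sigma+\varepsilon)\lVert h\rVert_2 .
$$
Together with (\ref{toward}) and $f\leq2\lVert h\rVert_2+2\sigma+\varepsilon+\eta$, this proves (\ref{err}).

From now on we assume $\lVert h\rVert_2>\delta_0$ and derive a contradiction.

\step{Step 3: comparison with the expected loss.} Put
$$
\zeta=\delta(\beta+\lambda P(z)).
$$
By (\ref{apriori}), $\zeta\leq C\delta$. From (\ref{conc}) and (\ref{small}) we get
\begin{align}
|L(z)-\varphi(z)|\leq C\zeta,\qquad |L'(z)[p]-\varphi'(z)[p]|\leq C\zeta\quad\text{for }p\in\{x,z\}. \label{grad}
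\end{align}
Here $e$ contributes $O(\varepsilon)$, by the Lipschitz bounds and Cauchy--Schwarz. For the Hessian, we use that for $v\in\F$
$$
0\leq v\cdot Hv-(2v-\chi_R(v))\cdot H\chi_R(v)\leq\sqrt2\,|v-\chi_R(v)|^2 .
$$
The factor $H\chi_R(v)$ is $CR$-Lipschitz in $(u,y,v)$, and the other factor is $3$-Lipschitz. Apply the left inequality to the sample with $v=a_ip$, remove $e$ at cost $CR\varepsilon$, apply (\ref{conc}), and use the right inequality in expectation. This gives
\begin{align}
L''(z)[p,p]\leq\varphi''(z)[p,p]+C\zeta\qquad\text{whenever }\lVert p\rVert_2\leq1,\ P(p)\leq CP(z). \label{hess}
\end{align}

Since $q(0,y)>1$ for $y\neq0$, formula (\ref{der}) gives $\varphi''(0)[p,p]\leq-c$ for all unit vectors $p$. As $H$ is Lipschitz, the same holds with a smaller $c$ on a ball of absolute radius $\tau_0$. Taking $p\in\F^T$ in (\ref{S2}) and (\ref{hess}) shows that $\tau=\lVert z\rVert_2\geq\tau_0$.

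For $\sigma=0$, the value $\varphi(z)$ is a continuous function of $(\lVert x\rVert_2,\tau,\kappa)$ that vanishes only at $z=x$. The noise changes it by $O(\sigma)$. Since $\lVert h\rVert_2>\delta_0$, compactness and (\ref{grad}) give $c\leq f\leq12$. Multiplying (\ref{S1}) by $2f$, we have
\begin{align}
L'(z)[p]+2f\lambda P'(z;p)\geq-C\delta\beta\lVert p\rVert_2 . \label{first}
\end{align}
The choice $p=-z$ yields
\begin{align}
\varphi'(z)[z]\leq-c\lambda P(z)+C\zeta. \label{radial}
\end{align}

\step{Step 4: a stationary point is correlated with the signal.} We claim that
\begin{align}
\kappa\geq c\sqrt\beta\qquad\text{and}\qquad\zeta\leq C\delta\kappa^2. \label{claim}
\end{align}
This is immediate if $\kappa>\kappa_0$, so let $\kappa\leq\kappa_0$. Take a unit vector $v\in\F^T$ with $\langle x,v\rangle$ real, and put $p=v-\tau^{-2}\mathrm{Re}\langle z,v\rangle\,z$. Then $\lVert p\rVert_2\leq1$, $P(p)\leq P(z)/\tau_0$, and (\ref{sphere}) applies. Combining (\ref{S2}), (\ref{hess}), Lemma 2 and (\ref{radial}) gives
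\begin{align}
\pi_p^2+\lVert p\rVert_2^2\,\lambda P(z)\leq C(\kappa^2+\zeta). \label{key}
\end{align}

We use this inequality twice. First, since $n\geq2$, we can choose $v$ with $\langle z,v\rangle=0$. Then $p=v$, and (\ref{key}) gives $\lambda P(z)\leq C(\kappa^2+\delta\beta+\delta\lambda P(z))$. Absorbing the last term, we obtain $\zeta\leq C\delta(\beta+\kappa^2)$.

Second, choose $v=x_T/\lVert x_T\rVert_2$. Then $\pi_p\geq\sqrt\beta-\kappa$. Either $\kappa\geq\sqrt\beta/2$, or (\ref{key}) gives $\beta/4\leq C(\kappa^2+\delta\beta)$. In both cases $\kappa\geq c\sqrt\beta$, and (\ref{claim}) follows.

\step{Step 5: the contradiction.} If $\kappa<1$, take $p=x/\lVert x\rVert_2-\kappa z/\tau$. Then $\mathrm{Re}\langle z,p\rangle=0$, $\pi_p=1-\kappa^2$ and $P'(z;p)\leq P(x)/\lVert x\rVert_2\leq\sqrt s$. By Lemma 2, (\ref{grad}), (\ref{first}) and (\ref{claim}),
$$
c\kappa(1-\kappa^2)\leq C(\lambda\sqrt s+\zeta)\leq C\delta\kappa .
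$$
So in all cases $1-\kappa^2\leq C\delta$, and $\lVert z-tx\rVert_2\leq C\sqrt\delta$ for $t=\tau/\lVert x\rVert_2$. We have $\tau_0/2\leq t\leq44$ and, for small $\delta$, $|t-1|\geq\delta_0/4$. When $\sigma=0$,
$$
\varphi'(tx)[(t-1)x]=2t(t-1)\,\E\big[(1-q(tg,|g|))\,|g|^2\big]\geq c,
$$
by compactness and because $1-q(tg,|g|)$ has the sign of $t-1$. The Lipschitz bounds and (\ref{grad}) now give $L'(z)[h]\geq c-C\sqrt\delta$. But (\ref{toward}) gives $L'(z)[h]\leq C\delta$. This is a contradiction for small $\delta$, so (\ref{err}) holds.

Finally, $P(z)$ and $\lVert Az\rVert_{(m)}$ are bounded on each sublevel set of $F$, and $A$ is injective on $\F^T$ by (\ref{iso}). So $F$ attains its minimum. The last assertion of (a) follows from (\ref{err}) and phase invariance. The argument used only the event of Step 0, which proves (b) as well. \hfill$\Box$

\pf{Proof of Corollary 1.} Put $\gamma=c\beta$. By (\ref{cond}) and (\ref{iso}), the numbers $1/\gamma$, $1/\lambda$ and $\lVert A\rVert$ are polynomially bounded. The second and third derivatives of $f=\sqrt{L+\eta^2}$ are bounded by $\Gamma=C(1+\lVert A\rVert)^3/\eta^2$. We have $F(0)\leq5$. On $\{F\leq5\}$ we have $P(z)\leq5/\lambda$ and $\lVert Az\rVert_{(m)}\leq11$. By (\ref{iso}) on $\F^T$, it follows that $1+\lVert z\rVert_2\leq D$ there, for a polynomially bounded $D$.

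From the current point $z^-$, take a proximal gradient step of size $1/\Gamma$ to a point $z$. It decreases $F$ by at least $\Gamma\lVert z-z^-\rVert_2^2/2$. Moreover, $\nabla f(z)+\lambda\partial P(z)$ contains a vector of norm at most $2\Gamma\lVert z-z^-\rVert_2$. If this bound exceeds $\gamma$, the decrease is at least $\gamma^2/(8\Gamma)$ and we repeat.

Otherwise (\ref{S1}) holds at $z$. We test (\ref{S2}) by an eigenvalue computation and stop if it holds. If it fails, we obtain $p=v+tz$ with $\lVert v\rVert_2^2+t^2=1$ and $f''[p,p]\leq L''[p,p]/(2f)\leq-\gamma/10$. Let $u=\gamma/(10\Gamma D^3)$. The penalty is affine on the segment from $z-up$ to $z+up$. By Taylor's formula, one of the two endpoints decreases $F$ by at least $\gamma u^2/40$. We move there and repeat.

Since $F\geq0$, the method stops after polynomially many steps. It stops at a $\gamma$-stationary point, so Theorem 1 applies. \hfill$\Box$

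\section{Computational Threshold}

We now ask whether another efficient method could make better use of the estimate. Fix $T$ with $|T|=n$, and let $k=r+s$ with $r\leq n$ and $s\leq N-n$. In this section $x$ is uniformly distributed among the vectors that have $r$ nonzero entries in $T$ and $s$ outside $T$, each equal to $\pm k^{-1/2}$. An algorithm receives the parameters, $T$, $A$ and $y=|Ax+\sigma\xi|$. Define
$$
\Delta=1+\frac{r^2}{n}+\frac{s^2}{N-n},\qquad m_*=\frac{k^2}{\Delta}.
$$
Auxiliary letters from Section 2 are reused with new meanings.

\begin{definition}
Let a set $V$ be divided into known parts of sizes $L_1,L_2,\dots$. In the partite planted clique problem, one must distinguish the random graph $G(V,1/2)$ from the same graph with a clique added on one uniformly random vertex from each part.
\end{definition}

\begin{conjecture}
Suppose that $|V|\to\infty$, that $\min_bL_b\geq|V|^{c}$ for some fixed $c>0$, and that $\sum_b1/L_b\to0$. Then every randomized polynomial-time test for the partite planted clique problem has advantage $o(1)$.
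\end{conjecture}

\rem{4} For equal parts this is the partite planted clique conjecture of Brennan and Bresler \cite{bb}, since the last condition then says that the clique has size $o(\sqrt{|V|})$. We need unequal parts. We do not know how to deduce that case from the equal one or from the ordinary planted clique conjecture. The usual low-degree calculation is the same in both cases. Summing squared Fourier coefficients over graphs with $j$ vertices bounds the squared norm of the nonconstant part of the degree-$D$ likelihood ratio by
$$
\sum_{j=2}^{2D}\frac{2^{j(j-1)/2}}{j!}\Big(\sum_b\frac1{L_b}\Big)^j,
$$
which tends to zero for every fixed $D$.

\medskip
The next lemma turns edges into Gaussian variables. Both of its maps are variants of the rejection kernels of \cite{bbh}. The first matches moments in order to keep the mean shift $\mu$ constant, which our reduction requires.

\begin{lemma}
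The following randomized maps exist and can be sampled by rejection.

\noindent
(i) For each integer $D\geq1$, there are $\mu\in(0,1]$ and a map from a bit to $Y\in\R$ such that a fair bit gives $N(0,1)$. If the bit is $1$ and $Z\sim N(0,1)$ is independent, then for all $t\in(0,1)$ the law of $tY+\sqrt{1-t^2}Z$ is within $Ct^{D+1}$ of $N(t\mu,1)$ in total variation.

\noindent
(ii) If $u$ is large and $0<\gamma\sqrt M\leq u^{-2}$, there is a map from a bit to $W\in\R^M$ such that a fair bit gives $N(0,I)$. The bit $1$ gives a law within $e^{-cu^2}$ of $N(0,(1-2\gamma)I)$ in total variation.
\end{lemma}

\pf{Proof.} (i) Let $p$ be a polynomial of degree at most $D$ on $[-1,1]$, extended by zero, such that
$$
\E[p(Z)Z^j]=\E(Z+\mu)^j-\E Z^j,\qquad 0\leq j\leq D.
$$
This linear system has a positive definite Gram matrix, and its right side tends to zero with $\mu$. Fix $\mu$ so small that $|p|\leq1$. Map the bits $1$ and $0$ to the densities $1+p$ and $1-p$ relative to $N(0,1)$. The function $1+p(z)-e^{\mu z-\mu^2/2}$ has bounded Gaussian $L^2$ norm and no Hermite component of degree at most $D$. Passing from $Y$ to $tY+\sqrt{1-t^2}Z$ multiplies the $j$th Hermite coefficient of a density by $t^j$. The bound follows from Cauchy--Schwarz.

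(ii) Let $p_0$ be the density of $N(0,I)$. Let $p_1$ be the density of $N(0,(1-2\gamma)I)$ conditioned on $\lVert W\rVert_2^2\geq M-u\sqrt M$. By the chi-square tail bound, the conditioning removes mass at most $e^{-cu^2}$. On the retained set, the log-likelihood ratio of the two Gaussians is at most $M\gamma+2M\gamma^2-\gamma\lVert W\rVert_2^2\leq3/u$. Hence $p_1\leq2p_0$. Map the bit $1$ to $p_1$ and the bit $0$ to $2p_0-p_1$. \hfill$\Box$

\begin{theorem}
Fix $\F$, $\nu\in(0,1)$ and $\sigma>0$. Let $k\to\infty$ along a sequence of parameters for which $r,s\geq k^\nu$ are powers of two and $N\leq k^{1/\nu}$.

\noindent
(a) If $\sigma\leq c$ and $m\geq Cm_*\log^2N$, a polynomial-time algorithm returns a unit vector $\hat x$ with $|\langle\hat x,x\rangle|\geq1/2$ with probability $1-o(1)$.

\noindent
(b) Assume Conjecture 1. If $k\leq m\leq k^{-\nu}m_*$, then the unit vector $\hat x$ returned by any randomized polynomial-time algorithm satisfies $|\langle\hat x,x\rangle|\to0$ in probability.
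\end{theorem}

\rem{5} In the notation of \cite{zy}, $n=\rho k$ and $r=\alpha\rho k$. For $N\geq n+k^2$, the threshold $m_*$ has the order of (\ref{law}). For example, an estimate of size $k$ and accuracy $k^{-1/4}$ lowers the exponent from $2$ to $3/2$. Under Conjecture 1, an estimate of the same size and accuracy $k^{-1/2}$ does not lower it at all.

\rem{6} Part (b) holds for every fixed $\sigma>0$, however small. For small $\sigma$, order $k\log N$ measurements suffice when computation is unrestricted; see \cite{gwx} for the real case. The obstruction is therefore computational. We make no hardness claim for $\sigma=0$.

\pf{Proof of Theorem 2.} Both parts use a validation statistic. Given a unit vector $\hat x$ and $m$ fresh measurements, let
$$
S(\hat x)=\frac1m\sum_i\big(|a_i\hat x|^2-1\big)\big(y_i^2-1-\sigma^2\big).
$$
Its mean is $(2/d)|\langle\hat x,x\rangle|^2$. If instead $y$ has the same marginal law but is independent of $A$, its mean is zero. The summands have bounded moments of every order, and $m\geq ck$ in both parts. So a deviation of any fixed size has probability smaller than every power of $1/k$.

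For (a), run the method of Corollary 1 on half of the data, with a small constant $\eta$, sparsity bound $k$ and $\lambda=c\sqrt{\beta/k}$. Use as estimates the set $T$ with $\beta=r/k$, the set $T^c$ with $\beta=s/k$, and every two-element set with $\beta=1/k$. Stop each run at the polynomial time bound. By Remark 1, these three choices produce a good candidate once $m$ exceeds $Ck^2\log^2N$ times $n/r^2$, $(N-n)/s^2$ and $1$, respectively. The smallest of these three numbers is at most $3/\Delta$. Normalize the nonzero candidates, and return the one that maximizes $S$ on the other half of the data.

For (b), we turn a graph into an instance of the recovery problem. The columns of $A$ are generated one part at a time. The edges steer the unknown clique columns along a Gaussian bridge, whose endpoint has known magnitudes and hidden signs. Constants may now depend on $\nu$ and $\sigma$, and $k$ is large.

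\step{Step 1: the partition.} Let $m'$ be the power of two in $[2m,4m)$, and put $M=dm'$. Let $J$ be a power of four of order $\sqrt{\log k}$, so that $2^J=k^{o(1)}$. There are three kinds of parts.

\emph{Signal parts.} For each block $(k_0,n_0)\in\{(r,n),(s,N-n)\}$, let $Q$ be the least power of two that is at least $k^{\nu/10}\max\{1,k_0/\sqrt{n_0}\}$. For each $q\in\{Q/2,Q/4,\dots,Q/2^J\}$, create a group of
$$
\frac{k_0}{Jq}\ \text{ parts, each of size }\ \max\Big\{q,\frac{\sqrt J\,k_0}{q}\Big\}.
$$
Since $Q\leq2k^{\nu/10}\sqrt{k_0}$ and $k_0\geq k^\nu$, these numbers are integers and powers of two. Each part size is a multiple of $q$ and is at least $k^{\nu/2}$. The group contributes at most $J^{-3/2}$ to $\sum_b1/L_b$. Its number of vertices is
\begin{align}
\max\Big\{\frac{k_0}{J},\frac{k_0^2}{\sqrt J\,q^2}\Big\}\leq\frac{n_0}{J}. \label{size}
\end{align}
Give each part $b$ of this group the weight $w_b=\sqrt{q/k}$. Then $\sum_bw_b^2=1$. Number the signal parts of both blocks together, in order of nonincreasing weight.

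\emph{Sign parts.} Let $L_0$ be the least power of two that is at least $k^{\nu/10}\sqrt{m'}$. Create $m'/L_0$ parts of size $L_0$.

\emph{An extra part.} Create one further part of size $k$.

In total $|V|=k^{O(1)}$ and $\sum_b1/L_b\leq2J^{-1/2}+k^{-\nu/5}+k^{-1}\to0$. So Conjecture 1 applies to this partition. If $\bar Q$ is the larger of the two values of $Q$, then $\bar Q\leq2k^{\nu/10}\sqrt\Delta$. The hypothesis on $m$ gives
\begin{align}
\bar Q\sqrt M/k\leq Ck^{-2\nu/5}. \label{slack}
\end{align}

\step{Step 2: generating the columns.} Identify $\F^{m'}$ with $\R^M$, and draw $g\sim N(0,(1+\sigma^2)I_M)$. Assign to each sign part its own run of $L_0$ of the $m'$ coordinates. Assign to the vertices of that part the columns of a $\pm1$ Hadamard matrix of order $L_0$, a device taken from \cite{bb}. For a sign vertex $i$, let $c_i\in\F^{m'}$ be the entrywise product of its Hadamard column with $g$ on its run, and zero elsewhere.

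Fix a vertex $o$ of the extra part. Apply Lemma 3(i) with $D=\lceil30/\nu\rceil$ independently to the edge indicators among the sign and signal vertices, obtaining numbers $Y_{ij}$. For a signal part $b$ put
$$
R_b=\sigma^2+\sum_{b'\geq b}w_{b'}^2,\qquad \gamma_b=w_b^2/R_b .
$$
For each vertex $j$ of this part, apply Lemma 3(ii) with $\gamma=\gamma_b$ and $u=k^{\nu/10}$ to the indicator of the edge $oj$, obtaining $W_j$. This is allowed by (\ref{slack}).

Now process the signal parts in order. Let $I_b$ consist of the sign vertices and the vertices of the signal parts before $b$. Form the real matrix
$$
B_b=\frac{w_b}{\mu R_b}\,(c_i)_{i\in I_b},
$$
and replace it by zero if $\lVert B_b\rVert^2>1/2$. For each $j$ in part $b$, draw $Z_j\sim N(0,I_M)$ and set
\begin{align}
X_j=B_b\,(Y_{ij})_{i\in I_b}+\big(\tfrac12I-B_bB_b^{\top}\big)^{1/2}Z_j+\frac{W_j}{\sqrt2},\qquad c_j=-w_bX_j. \label{column}
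\end{align}
Each edge is used at most once. If $j$ is not a clique vertex, its edges are fair bits, so $X_j$ is $N(0,I_M)$ and independent of everything generated before it. In particular, when no clique is planted, all the $X_j$ are independent $N(0,I_M)$ vectors, independent of $g$.

\step{Step 3: the target law.} Now fix the planted clique $\mathcal K$, and assume $o\in\mathcal K$. Let $j_b$ be its vertex in signal part $b$, and let $U$ be the sum of the $c_i$ over its sign vertices. Then $U$ is obtained from $g$ by fixed sign changes. So $U$ has the law of $g$, and $|U|=|g|$ entrywise over $\F$.

Define the \emph{target law} by taking all $X_j$ and a further vector $\xi'$ to be independent $N(0,I_M)$, and setting
$$
U=\sum_bw_bX_{j_b}+\sigma\xi' .
$$
Under this law, given $U$ and the earlier parts,
\begin{align}
X_{j_b}\sim N\Big(\frac{w_b}{R_b}\Big(U-\sum_{b'<b}w_{b'}X_{j_{b'}}\Big),\ (1-\gamma_b)I\Big)
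=N\Big(\frac{w_b}{R_b}\sum_{i\in I_b\cap\mathcal K}c_i,\ (1-\gamma_b)I\Big). \label{bridge}
\end{align}
Suppose that $B_b$ is not replaced by zero. Then (\ref{column}) would have exactly the law (\ref{bridge}) if the clique variables $Y_{ij_b}$ were $N(\mu,1)$ and $W_{j_b}$ were $N(0,(1-2\gamma_b)I)$. We show that the total error is $o(1)$.

\step{Step 4: the error.} Under the target law, standard Gaussian norm bounds give the following with probability $1-o(1)$. First, $\max_i|g_i|^2\leq C\log k$, so the matrix of sign vectors has squared norm at most $CL_0\log k$. Second, the columns $X_j$ of a group with parameter $q'$ form a matrix of squared norm at most $C(M+k^2/(\sqrt Jq'^2))$. Here we used (\ref{size}) and $k\leq M$. Third, the clique columns of each group form a matrix of squared norm at most $CM$.

Let part $b$ have parameter $q$. Only groups with $q'\geq q$ contribute to $B_b$, and each power of two occurs as $q'$ at most twice. Using $R_b\geq\sigma^2$ and (\ref{slack}), we get
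\begin{align*}
\lVert B_b\rVert^2&\leq C\,\frac qk\Big[L_0\log k+\sum_{q'\geq q}\frac{q'}{k}\Big(M+\frac{k^2}{\sqrt J\,q'^2}\Big)\Big]\\
&\leq C\big(k^{-3\nu/10}\log k+k^{-4\nu/5}+J^{-1/2}\big).
\end{align*}
This tends to zero. The convergence of $\sum_{q'\geq q}q/q'$ is the reason for spreading the energy over $J$ scales. Let $B$ be the submatrix of $B_b$ indexed by clique vertices. It obeys the same bound without the term $J^{-1/2}$. Put $t=k^{-\nu/10}$, and call the history before part $b$ good if $\lVert B_b\rVert^2\leq1/2$ before any replacement and $\lVert B\rVert^2\leq t^2/2$. With target probability $1-o(1)$, all histories are good.

Condition on a good history, and let $Y=(Y_{ij_b})_{i\in I_b\cap\mathcal K}$. The other $Y_{ij_b}$ are exactly standard normal. So (\ref{column}) has the law of
$$
t^{-1}B\big(tY+\sqrt{1-t^2}\,Z\big)+\big(\tfrac12I-t^{-2}BB^{\top}\big)^{1/2}Z'+\frac{W_{j_b}}{\sqrt2},
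$$
where $Z,Z'$ are independent standard normal vectors. By Lemma 3 and data processing, this law is within $C|\mathcal K|t^{D+1}+e^{-ck^{\nu/5}}$ of (\ref{bridge}) in total variation. Couple the two processes part by part. Since $|\mathcal K|\leq Ck$ and $t^{D+1}\leq k^{-3}$, they differ with probability $o(1)$.

\step{Step 5: the signal and the test.} In a signal part with parameter $q$, divide the columns into runs of length $q$. Multiply each run on the right by an orthogonal Hadamard matrix. Under the target law the columns remain independent Gaussians. The single coefficient $w_b=\sqrt{q/k}$ becomes $q$ coefficients $\pm k^{-1/2}$.

By (\ref{size}), we can add independent Gaussian columns until the two blocks have $n$ and $N-n$ columns. Give all columns independent random signs, and place the blocks on $T$ and $T^c$ in uniformly random order. Divide the matrix by $\sqrt d$ to obtain $A$, and put $y=|g|/\sqrt d$. Under the target law, $(A,y)$ is exactly an instance of our model with $m'\geq2m$ rows. When no clique is planted, $A$ is standard Gaussian and independent of $y$.

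Suppose that (b) fails. Then along a subsequence, some polynomial-time algorithm achieves $|\langle\hat x,x\rangle|\geq c_0$ with probability at least $c_0$, for a fixed $c_0>0$. For each of the $k$ choices of $o$, construct $(A,y)$, run the algorithm on the first $m$ rows, and evaluate $S(\hat x)$ on the next $m$ rows. Declare that a clique is present if some value exceeds $c_0^2/2$.

Without a clique, a union bound shows that this happens with probability $o(1)$. With a clique, the correct choice of $o$ makes it happen with probability at least $c_0-o(1)$. This contradicts Conjecture 1. \hfill$\Box$

\section{Conclusion}

For Gaussian measurements, a support estimate of size $O(k)$ with a fixed share of the energy makes a smoothed weighted $\ell_1$ objective free of spurious local minima at $O(k\log N)$ measurements. This holds for real and complex signals, uniformly over signals and estimates. For signals with entries of equal magnitude and small constant noise, the same method attains the threshold $m_*$ up to logarithmic factors. In the range of Theorem 2, no polynomial-time algorithm improves on that threshold by a power of $k$ unless Conjecture 1 fails.

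Several questions remain open. Our landscape proof uses $\omega=0$, and we do not know which positive weights share the property. We also do not know the exact logarithmic factors in the threshold. Finally, it would be valuable to obtain the converse from the ordinary planted clique conjecture.

\end{document}
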